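# Inscribed Matter Without Sequence Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokens that carry the pieces of a message can overtake one another in transit. We ask how large a header they need when the sender launches them in order and leaves the payloads untouched, but may choose launch times that depend on the payloads. We assume a common clock, a shared random codebook, unlimited computation, no loss and no feedback.

For exponential first passage and payloads from an unbounded alphabet, a header with $L$ values lets an endless stream be resequenced with no possibility of error and finite mean latency if and only if the load $\rho$ is less than $L$. Below load one, no header is needed. For fixed $L$, the least latency has order $(1-\rho/L)^{-2}$ as $\rho\uparrow L$.

For long isolated blocks, large alphabets and any first-passage density satisfying two logarithmic moment conditions, the critical launch intensity is $Le^{1-h(D)}$. For bounded delays we solve the zero-error problem at every block length. Finally, for exponential first passage, we show that the ordering entropy of Rose and Mian is convex in the sorted launch times and asymptotically least for equal spacing. This gives the exact threshold when timing may not depend on the payloads.

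## I. Introduction

A message too long for one molecule must be divided among many, and random transport scrambles the pieces. The familiar remedy is to number them. Every symbol of that number must be synthesized, so Rose and Mian [1] include sequencing overhead in the energy budget of their token channel. They measure it by the *ordering entropy*, the uncertainty about which arrival belongs to which launch. They note that they have a lower bound on side information but no reconstruction method.

Their channel also carries information in the launch times. This suggests a question: **if timing is devoted to telling the receiver the order of the payloads, are sequence numbers needed at all?**

For exponential first passage, the header needs only more values than the *mean* number of tokens in flight. If that mean is below one, the header can be dropped. Tokens still overtake one another at a positive rate and the sender never learns which ones did. Yet the receiver can restore the order with certainty.

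We first review earlier work and formulate the problem. Next we find the thresholds for blocks (Theorems 1 and 2) and streams (Theorems 3 and 4). We then determine what can be done with a launch schedule that ignores the payloads (Theorems 5–7). Finally, we compare the schemes and discuss their limitations.

## II. Sequencing Inscribed Matter

### A. Earlier work: an engineering perspective

Gallager [3] treated protocol overhead as information, and Anantharam and Verdú [4] found the timing capacity of an exponential queue that preserves order. In DNA storage there is no timing, and indexing the molecules is asymptotically optimal in the noiseless shuffling model [5]. Zero-error timing codes are known for payload-carrying packets that cannot be reordered [6].

The closest work is [1] and its companion [2]. They compute the ordering entropy of a random schedule under exponential first passage. That entropy [1, Thm. 12] exceeds their timing rate [1, Thm. 14] by exactly $\log\rho$ per token, which already hints at the threshold $\rho=L$. They also introduce the least ordering entropy over all schedules, without evaluating it. Woo [7] recently studied the spatial analogue of ordering entropy for Poisson inputs, including its meaning as a list size. These works do not design a resequencing scheme.

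Several of our tools have familiar sources:

- Random headers are Slepian–Wolf binning [8].
- Our use of Hall's theorem follows the analysis of Fitch Cheney's card trick [9].
- Announcing a message only when every alternative is impossible goes back to Forney [10].
- Random tree codes, and the locality of decoding once the past is known, appear in the streaming work of Sahai [11] and Lee, Tan and Khisti [12].
- Proving regular arrivals optimal by convexity and averaging follows Hajek [13].

### B. Model distillation

We adopt the token channel of [1], with these conventions.

- Each token carries an unmodified payload and a header.
- Each token is captured exactly once, and its capture time is observed.
- Sender and receiver share a clock and a random *key*, which serves as a codebook. The key is independent of the message and the delays.
- There is no feedback.

## III. Mathematical Formulation

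| Symbol | Meaning |
|---|---|
| $p_m\in\mathcal A$ | Payload of token $m$, from a countable alphabet |
| $c_m\in[L]=\{1,\dots,L\}$ | Header; $L=1$ means no header |
| $t_m,\ D_m,\ S_m=t_m+D_m$ | Launch, first-passage and capture times |
| $g,\ h(D),\ 1/\mu$ | Density, differential entropy and mean of $D$ |
| $\lambda,\ \rho=\lambda/\mu$ | Launch intensity and load |
| $H(\mathbf t)$ | Ordering entropy $H(\Omega\mid\vec{\mathbf S},\mathbf t)$ of a schedule |

*Table I. Glossary. Logarithms are natural.*

Except in Section IV-B, the $D_m\ge0$ are i.i.d. with density $g$. The receiver sees the *record*, which is the multiset of triples $(p_m,c_m,S_m)$.

**Blocks.** A block scheme uses the key and a message $p\in\mathcal A^M$ to choose headers and times
$$0\le t_1\le\dots\le t_M\le\tau=M/\lambda .$$
The receiver waits for all $M$ tokens and outputs a guess of $p$. The error probability is averaged over the key and the delays, and maximized over $p$.

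**Streams.** Measure time in units of $1/\lambda$. The sender is handed $p_m$ at time $m$ and launches it at some $t_m\ge m$. Its actions up to any time depend only on the key and the payloads handed in by then. The receiver uses the key and the record so far to deliver captured tokens, at times $V_1\le V_2\le\cdots$.

A protocol is *sure* if the $m$th token delivered carries $p_m$ for every key, every message and every sequence of nonnegative delays. Its *latency* is
$$\sup_{p,\,m}E[V_m-m].$$

**Folding.** List $r$ captured tokens as $(y_a,z_a,s_a)$, $a\in[r]$. A *matching* is a bijection $\pi$ from message positions to captures. It proposes the payloads $p^\pi_m=y_{\pi(m)}$. Let $X\subset\mathbb R^r$ be a set of launch vectors indexed by the captures, and let $X_\pi$ be the part of $X$ on which $x_{\pi(1)}\le\dots\le x_{\pi(r)}$. These parts overlap only in null sets, so
$$\sum_\pi\operatorname{vol}X_\pi=\operatorname{vol}X. \tag{1}$$

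We use Hall's marriage theorem and two other standard results.

- *Local lemma* [14, Lemma 5.1.1, with $x=1/2$]. Suppose each of $k$ events has probability at most $1/8$ and is independent of a family containing all but at most two of the others. Then none occurs with probability at least $2^{-k}$.
- *Efron–Stein inequality* [15, Thm. 3.1]. If $X$ is a function of independent variables and $X_i$ is a function of all but the $i$th, then $\operatorname{Var}X\le\sum_iE(X-X_i)^2$.

## IV. Information Theoretic Analysis

### A. The Critical Launch Intensity

Let the key assign to each message, independently, $M$ sorted uniform times in $[0,\tau]$ and $M$ uniform headers. The receiver accepts a matching $\pi$ if the times and headers assigned to $p^\pi$ satisfy
$$c_m=z_{\pi(m)}\ \text{ for all } m,\qquad \prod_mg(s_{\pi(m)}-t_m)\ge e^{-\beta}.$$
It outputs the string proposed by any accepted matching.

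The set $X=\{x:\prod_ag(s_a-x_a)\ge e^{-\beta}\}$ has volume at most $e^\beta$. If $p^\pi\ne p$, the assignment to $p^\pi$ is independent of the record. Thus $\pi$ is accepted with probability at most $L^{-M}M!\,\tau^{-M}\operatorname{vol}X_\pi$. By (1),
$$P(\text{error})\le P\Big(-\sum_m\log g(D_m)>\beta\Big)+\frac{M!\,e^\beta}{(L\tau)^M}. \tag{2}$$
Payloads are allowed to repeat in this argument.

**Theorem 1 (Critical Intensity for Resequencing).** *Assume $E|\log g(D)|<\infty$ and $E\log(1+D)<\infty$, and put*
$$\lambda^*=L\,e^{1-h(D)}.$$
*If $\lambda<\lambda^*$, there are block schemes whose error probability tends to zero as $M\to\infty$, uniformly in the alphabet. If $\lambda>\lambda^*$, then for every sufficiently large fixed alphabet the error probability of any sequence of block schemes tends to one.*

**Proof.** Write $h=h(D)$. For the first claim, take $\beta=M(h+\delta)$ in (2) with $\delta>0$ small. The first term vanishes by the law of large numbers. The second is $(\lambda e^\delta/\lambda^*)^Me^{o(M)}$.

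For the converse, fix the key and take a uniform message over $B$ letters. Choose $\delta>0$ with $e^{2\delta}\lambda^*<\lambda$. Then choose $b$ so large that $2E\log(1+D/(\delta b))<\delta$.

Put $u_m=\lfloor t_m/b\rfloor$ and $r_m=S_m-bu_m$, so that $0\le r_m\le b+D_m$. Give the receiver the list of quadruples $(p_m,c_m,u_m,r_m)$, sorted by their first three entries with ties broken by $m$. This list determines the record.

The multiset of triples $(p_m,c_m,u_m)$ is a function of the message. It has at most $(e(Q+M)/M)^M$ possible values, where $Q=BL(\lfloor\tau/b\rfloor+1)$. Given the message, the remaining real vector has density $\prod_mg(D_m)$. Compare this with the product of the probability densities
$$q(r)=\frac1{b(1+\delta)}\Big(1+\frac{(r-b)_+}{\delta b}\Big)^{-2},\qquad r\ge0.$$
We have $-\log q(r_m)\le\log b+\delta+2\log(1+D_m/(\delta b))$. So, with probability tending to one uniformly in the key and the message,
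$$\prod_mg(D_m)\le e^{M(\log b-h+2\delta)}\prod_mq(r_m).$$

Messages with the same multiset of triples have disjoint decoding regions, whose total mass under $q^{\otimes M}$ is at most one. The average success probability is therefore at most
$$o(1)+\Big[e^{1-h+2\delta}\Big(\frac L\lambda+\frac bB\Big)+o(1)\Big]^M .$$
The bracket is less than one for large $B$. ∎

For exponential first passage, $h(D)=1-\log\mu$, so the threshold is $\rho=L$. The theorem does not require a finite mean.

### B. Bounded First Passage

When delays are bounded, neither the key nor a chance of error is needed.

**Theorem 2 (Exact Zero-Error Condition).** *Let the delays be arbitrary numbers in $[0,\Delta)$, and put $n=\lfloor\tau/\Delta\rfloor+1$. If*
$$(nL)^M\ge M!, \tag{3}$$
*there is a block scheme without a key that never errs, for any alphabet. If (3) fails and $|\mathcal A|\ge M$, there is none.*

**Proof.** Launch only at the times $0,\Delta,\dots,(n-1)\Delta$. The receiver can then read the launch slot of every token. A *slot record* is a multiset of (payload, header, slot) triples. We must assign a different slot record to each message, consistently with launching in order.

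Fix the multiset of payloads, with multiplicities $m_y$. It has $M!/\prod_ym_y!$ orderings. For an ordering $p$, let $W(\cdot\mid p)$ be the law of the slot record when the slots are $M$ sorted independent uniform choices and the headers are uniform.

If $p$ is itself uniform, each token receives an independent uniform header and slot. Hence a slot record $o$ with multiplicities $a_{ycj}$ satisfies
$$\sum_pW(o\mid p)=\frac{M!}{\prod_ym_y!}\cdot\frac{\prod_ym_y!}{(nL)^M\prod_{y,c,j}a_{ycj}!}\le1 .$$
Since $\sum_oW(o\mid p)=1$, any $k$ orderings can together produce at least $k$ slot records. Hall's theorem gives the required assignment.

Conversely, each interval $[t,t+\Delta)$ with $0\le t\le\tau$ contains one of the $n$ points $\tau-j\Delta$, $0\le j<n$. Delay every token to such a point. The $M!$ orderings of $M$ distinct payloads then produce at most $(nL)^M$ records. ∎

By Stirling's formula, the zero-error threshold is $\lambda\Delta=eL$. This equals the threshold of Theorem 1 for uniform delays.

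### C. A Sure Protocol for Streams

In this subsection and the next, $D$ is exponential with mean $\rho$, in units of $1/\lambda$.

Suppose $\epsilon=1-\rho/L>0$. Set
$$n=\lceil K\epsilon^{-2}\rceil,\qquad \gamma=3L\log n,\qquad w=n-\gamma .$$
The constant $K\ge16$ depends only on $L$. It is taken large enough that $w\ge n/2$ and that the estimates below hold. Let
$$\mathcal S=\Big\{0\le x_1\le\dots\le x_n\le w:\ \Big|\sum_mx_m-\frac{nw}2\Big|\le\frac12\Big\}.$$
A sum of $n$ uniform variables on $[0,w]$ has a symmetric unimodal density on $[0,nw]$. Its central unit interval therefore has probability at least $1/(nw)$, and
$$\operatorname{vol}\mathcal S\ge\frac{w^n}{n^2\,n!}. \tag{4}$$

**Sender.** The key assigns to each payload string whose length is a positive multiple of $n$ an independent uniform *word* in $\mathcal S\times[L]^n$. Frame $j$ consists of payloads $(j-1)n+1,\dots,jn$. They are launched in order, with the headers and time offsets of the word assigned to $p_1\cdots p_{jn}$. Offsets are measured from time $jn$.

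**Receiver.** Call frame $J$ *clear* if $Jn$ tokens have been captured strictly before time $(J+1)n$. These must be exactly the tokens of the first $J$ frames.

At time $(J+1)n$, if frame $J$ is clear, the receiver lists every string of length $Jn$ that could have produced those captures. That is, some matching must preserve payloads and headers and put no capture before its launch. The receiver delivers whatever remains undelivered of the longest common prefix of the list.

The true string is always listed, so the protocol is sure.

**Theorem 3 (Sure Resequencing Below Load $L$).** *For exponential first passage with $\rho<L$ and any countable alphabet, this protocol has latency at most $C_L(1-\rho/L)^{-2}$, where $C_L$ depends only on $L$.*

**Proof.** For $i\le J$, let $F_{i,J}$ be the event that frame $J$ is clear and some listed string first differs from the truth in frame $i$. Put $k=J-i+1$ and $r=kn$, and define
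$$Z=\sum_{j<i}\ \sum_{m\in\text{frame }j}\big(D_m-\gamma-(i-1-j)n\big)_+,\qquad Y=Z+\sum_{m\in\text{frames }i,\dots,J}D_m .$$

*Step 1: counting false strings.* Condition on the delays and on the words assigned to prefixes of the true message. Suppose frame $J$ is clear.

Call a (payload, header) pair a *species*. For each species, set aside as many of its earliest captures as there are tokens of that species in frames before $i$. Let $s_1,\dots,s_r$ be the times of the remaining captures.

These captures differ from those of frames $i,\dots,J$ by exchanges with tokens of earlier frames. Each exchange replaces a time that is at least $in$ by some $S_m$, and so adds at most $(S_m-in)_+$ to the total. Therefore
$$\sum_as_a\le Z+\sum_{m\in\text{frames }i,\dots,J}S_m. \tag{5}$$

If a string has a feasible matching, then the matching that preserves time order within each species is feasible too. So a listed string that is correct before frame $i$ must match frames $i,\dots,J$ to precisely these $r$ captures.

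Any two schedules for these frames have total launch times within $k$ of each other. By (5), a feasible launch vector lies in the simplex
$$X=\Big\{x:\ x_a\le s_a\text{ for all }a,\ \ \sum_a(s_a-x_a)\le Y+k\Big\},$$
whose volume is $(Y+k)^r/r!$.

Now fix a matching $\pi$ whose proposed string is wrong in frame $i$. The $k$ words of that string in frames $i,\dots,J$ are independent of one another and of the conditioning. They fit $\pi$ with probability at most $L^{-r}(\operatorname{vol}\mathcal S)^{-k}\operatorname{vol}X_\pi$.

Sum over $\pi$, using (1), (4), $n!\le n(n/e)^n$ and $r!\ge(r/e)^r$. This gives
$$P(F_{i,J}\mid\mathbf D)\le n^{3k}\Big(\frac nw\cdot\frac{Y+k}{rL}\Big)^r. \tag{6}$$

We have $(n/w)^n\le e^{2\gamma}=n^{6L}$ and $n\epsilon\ge4\sqrt n$. So when $Y\le(1-\epsilon/2)rL$, the right side of (6) is at most
$$\big(n^{3+6L}e^{1-n\epsilon/2}\big)^k\le e^{-k}.$$

*Step 2: the total delay.* Put $\theta=\epsilon/(4L)$ and $\xi=\theta\rho=\epsilon(1-\epsilon)/4$. Then
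$$Ee^{\theta D}=\frac1{1-\xi}\le e^{\xi+\xi^2},\qquad \theta L(1-\epsilon/2)-\xi-\xi^2\ge\frac{\epsilon^2}{16}.$$
For $v\ge0$,
$$Ee^{\theta(D-v)_+}=1+e^{-v/\rho}\frac{\xi}{1-\xi}\le\exp(e^{-v/L}).$$
Hence $Ee^{\theta Z}\le\exp\big(n\sum_{l\ge0}e^{-(\gamma+ln)/L}\big)\le2$. Chernoff's bound gives
$$P\big(Y>(1-\epsilon/2)rL\big)\le2e^{-r\epsilon^2/16}\le2e^{-k}.$$
Together with Step 1,
$$P(F_{i,J})\le3e^{-(J-i+1)}. \tag{7}$$

*Step 3: waiting for a clear frame.* Let $R_i$ be the number of integers $l\ge0$ such that some delay in frame $i$ is at least $\gamma+ln$. The $R_i$ are i.i.d., with
$$P(R_i>l)\le n^{-2}e^{-ln/L},\qquad Ee^{3R_i}\le e .$$
Frame $i$ can prevent only frames $i,\dots,i+R_i-1$ from being clear.

Fix $j\ge1$ and now let $k\ge1$ be arbitrary. If none of the frames $j+k+1,\dots,j+3k$ is clear, one of two things happens.

- A frame $i\le j+k$ blocks a frame beyond $j+2k$. This has probability at most $\sum_{l>k}n^{-2}e^{-ln/L}\le e^{-k}$.
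- The last $k$ frames are all blocked from within the range, so $\sum_{i=j+k+1}^{j+3k}R_i\ge k$. This has probability at most $e^{-3k}e^{2k}=e^{-k}$.

Also, by (7),
$$\sum_{i\le j}\ \sum_{J>j+k}P(F_{i,J})\le2e^{-k}.$$
Outside all these events, frame $j$ is delivered by time $(j+3k+1)n$. Thus every token satisfies $P(V_m-m>(3k+2)n)\le4e^{-k}$ for all $k\ge1$. Summing gives $E[V_m-m]\le12n$. ∎

### D. A Matching Bound on Latency

A sure receiver must succeed even when the delays in a stretch of tokens exceed their mean by one standard deviation. We show that it must tolerate such an excess in many stretches at once. Each message then occupies a large volume of possible records.

**Theorem 4 (No Sure Protocol Does Better).** *Assume exponential first passage and an infinite payload alphabet. If $\rho\ge L$, every sure protocol has infinite latency. There are absolute constants $c_0,\epsilon_0>0$ such that, if $0<1-\rho/L\le\epsilon_0$, every sure protocol has latency at least $c_0(1-\rho/L)^{-2}$. Both claims allow the sender to launch out of order.*

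**Proof.** Let $\Gamma_n$ be a sum of $n$ independent unit exponentials. By the central limit theorem,
$$\kappa=\inf_{n\ge1}P(n+\sqrt n\le\Gamma_n\le n+2\sqrt n)>0 .$$
Put $\delta=\kappa^2/8$. Suppose the latency is at most a positive integer $\ell$. We will prove
$$\log\frac L\rho\ge\frac16\sqrt{\frac\delta\ell}-\frac{\log(2/\kappa)}\ell. \tag{8}$$

Take $M$ large. Consider the $M!$ messages consisting of a permutation of $1,\dots,M$ followed by $M+1,M+2,\dots$. By averaging and Markov's inequality, we can fix a key for which at least half of these messages satisfy
$$\sum_{m\le M}E[V_m-m]\le2M\ell. \tag{9}$$
Call them *good*. Fix a good $p$. All probabilities are now over the delays alone.

*Step 1: dividing the stream.* Set $a_0=0$ and $a_1=\ell$. Let $a_{j+1}$ be the least integer $a\ge a_j+\ell$ with $P(V_{a_j}>a)\le\delta$. Let $k\le M/\ell$ be the last index with $a_k\le M$. Put $d_j=a_j-a_{j-1}$ for $1\le j\le k$, together with $d_{k+1}=M-a_k$ and $d_0=0$.

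If $d=d_{j+1}>\ell$, minimality gives $P(V_{a_j}>a_j+d-1)>\delta$. Delivery is in order, so tokens $a_j,\dots,a_j+d-1$ contribute at least $\delta d(d-1)/2\ge\delta d^2/4$ to (9). The remaining $d_j$ are at most $\ell$. Hence
$$\sum_jd_j^2\le9M\ell/\delta. \tag{10}$$

For $j\le k$, let group $j$ consist of the tokens launched in $(a_{j-1},a_j]$. Let group $k+1$ be the rest of the first $M$ tokens. Write $n_j$ for the group sizes.

The first $a_j$ tokens are launched by time $a_{j+1}$, since they are delivered by then with positive probability. It follows that $n_j\le d_j+d_{j-1}$. Hölder's inequality and (10) give
$$\sum_j\sqrt{n_j}\ge\frac{M^{3/2}}{(\sum_jn_j^2)^{1/2}}\ge\frac M6\sqrt{\frac\delta\ell}. \tag{11}$$

*Step 2: local success events.* Say that another of the $M!$ messages, $p'$, *explains* the record up to time $u$ if each token captured by then has the same header under $p'$ and is launched under $p'$ no later than its capture. In that case some choice of delays makes $p'$ produce the same record up to time $u$.

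For $1\le j<k$, let $E_j$ be the event that no $p'$ first differing from $p$ at a position in $(a_{j-1},a_j]$ explains the record up to time $a_{j+1}$. Sureness shows that $V_{a_j}\le a_{j+1}$ implies $E_j$. Thus $P(E_j^c)\le\delta$.

By causality, such a $p'$ makes the same launches as $p$ up to time $a_{j-1}$, so those tokens never rule it out. Tokens launched after $a_{j+1}$ are not yet captured. Therefore $E_j$ depends only on the delays in groups $j$ and $j+1$.

*Step 3: the volume of one message.* Let $T_j$ be the event that the delays in group $j$ sum to a value in
$$\big[\rho(n_j+\sqrt{n_j}),\ \rho(n_j+2\sqrt{n_j})\big].$$
It has probability at least $\kappa$. Conditional on all the $T_j$, the groups remain independent and each $E_j^c$ has probability at most $\delta/\kappa^2=1/8$.

Let $\mathcal D(p)\subset\mathbb R_+^M$ be the set of delay vectors satisfying every $T_j$ and every $E_j$. By the local lemma it has probability at least $(\kappa/2)^{k+1}$. On this set the density of the delays is at most $(e\rho)^{-M}\exp(-\sum_j\sqrt{n_j})$. With (11),
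$$\operatorname{vol}\mathcal D(p)\ge(\kappa/2)^{M/\ell+1}(e\rho)^M\exp\Big(\frac M6\sqrt{\frac\delta\ell}\Big). \tag{12}$$

*Step 4: packing.* Index coordinates by the payloads $y\in[M]$. Let $x_y(p)$ and $c_y(p)$ be the launch time and header of $y$ if it is launched by time $M$. Otherwise set them to $M+1$ and $1$. Define
$$\mathcal R(p)=\{c(p)\}\times\big(x(p)+\mathcal D(p)\big).$$

If a point of $\mathcal R(p)$ also lies in $\mathcal R(p')$, then $p'$ explains the corresponding record up to time $M$. The events $E_j$ force $p'$ to agree with $p$ through position $a_{k-1}$. By (10), $M-a_{k-1}=O(\sqrt M)$ uniformly over good $p$. So each point lies in at most $e^{o(M)}$ of the regions.

The delays in $\mathcal D(p)$ sum to at most $3\rho M$. All regions therefore lie in
$$[L]^M\times\Big\{s\in\mathbb R_+^M:\ \sum_y(s_y-M-1)_+\le3\rho M\Big\}.$$
Integrating $\exp\big(-M^{-1/2}\sum_y(s_y-M-1)_+\big)$ bounds the volume of this set by
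$$L^Me^{3\rho\sqrt M}(M+1+\sqrt M)^M=(LM)^Me^{o(M)}.$$
There are at least $M!/2\ge(M/e)^M/2$ good messages. Comparing volumes with (12) and letting $M\to\infty$ proves (8).

For all $\ell$ above an absolute constant, the right side of (8) is at least $\frac1{12}\sqrt{\delta/\ell}$. We may always increase $\ell$, so finite latency forces $\rho<L$. The second claim follows because $\log(L/\rho)\le2(1-\rho/L)$ when $\rho\ge L/2$. ∎

### E. The Least Ordering Entropy

We now consider fixed schedules. In this subsection and the next, first passage is exponential and time is measured in units of $1/\mu$. Thus $\tau=M/\rho$.

We first recall the counting formula of [1]. Given the schedule and the sorted capture times, all causal matchings have the same likelihood. Let $|\Omega|$ be their number, so that $H(\mathbf t)=E\log|\Omega|$. Let $N(u)$ be the number of tokens in flight, and let $\eta_m$ be the number of tokens $j<m$ in flight at $t_m$.

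Assigning captures in time order gives $N(s-)$ choices at a capture time $s$. Each level of $N$ is crossed upward as often as downward, so
$$|\Omega|=\prod_{\text{captures }s}N(s-)=\prod_m(1+\eta_m).$$
Captures occur at rate $N(u)$. With $\phi(n)=n\log n$, we obtain
$$H(\mathbf t)=\sum_mE\log(1+\eta_m)=\int E\,\phi(N(u))\,du. \tag{13}$$

**Theorem 5 (Convexity of the Ordering Entropy).** *For exponential first passage, $H$ is convex on $\{t_1\le\dots\le t_M\}$. In the interior, $\partial_i\partial_jH<0$ whenever $i\ne j$.*

**Proof.** By (13), $H$ is a polynomial in the quantities $e^{-(t_{m+1}-t_m)}$, so it is smooth on this set. Put
$$f(n)=\phi(n+2)-2\phi(n+1)+\phi(n)=\int_0^1\!\!\int_0^1\frac{dx\,dy}{n+x+y}.$$
This function is decreasing. Jensen's inequality gives $f(n)>1/(n+1)>\log\frac{n+2}{n+1}$. Direct subtraction of successive right-hand sides verifies
$$\sum_{k=0}^n(k+1)f(k)=(n+1)(n+2)\log\frac{n+2}{n+1}. \tag{14}$$

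Fix $i<j$. Let $N'(u)$ count the tokens in flight other than $i$ and $j$, and put $\psi(u)=Ef(N'(u))$. Expand (13) in the in-flight indicators of tokens $i$ and $j$. The only term depending on both launch times is
$$e^{t_i+t_j}\int_{t_j}^\infty e^{-2u}\psi(u)\,du .$$
Consequently
$$\partial_i\partial_jH=e^{t_i-t_j}\Big[\int_0^\infty e^{-2v}\psi(t_j+v)\,dv-\psi(t_j)\Big]. \tag{15}$$

Given $N'(t_j)=n$, the variable $N'(t_j+v)$ is at least the number of survivors among those $n$ tokens, which is $\mathrm{Bin}(n,e^{-v})$. Since $f$ decreases, the conditional value of the integral in (15) is at most
$$\sum_{k=0}^nf(k)\binom nk\int_0^1x^{k+1}(1-x)^{n-k}dx=\sum_{k=0}^n\frac{(k+1)f(k)}{(n+1)(n+2)}.$$
By (14) this equals $\log\frac{n+2}{n+1}<f(n)$. Averaging over $n$ shows that (15) is negative.

Since $H$ is translation invariant, the rows of its Hessian sum to zero. Its quadratic form is therefore
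$$\sum_{i<j}(-\partial_i\partial_jH)(v_i-v_j)^2\ge0 .$$
Continuity extends convexity to the boundary. ∎

Now take equal spacing $1/\rho$. Then $\eta_m$ is a sum of independent Bernoulli variables with means $e^{-k/\rho}$, $1\le k<m$. Using $\log(1+n)=\int_0^1(1-z^n)\,dz/\log(1/z)$, we find that $H/M$ tends to
$$H^*(\rho)=\int_0^1\frac{1-\prod_{k\ge1}\big(1-(1-z)e^{-k/\rho}\big)}{\log(1/z)}\,dz. \tag{16}$$
This function is continuous and increases strictly from $0$ to $\infty$.

**Theorem 6 (Equal Spacing Is Asymptotically Optimal).** *For exponential first passage,*
$$\lim_{M\to\infty}\frac1M\min_{\mathbf t\in[0,M/\rho]^M}H(\mathbf t)=H^*(\rho).$$

**Proof.** Equal spacing gives the upper bound. For the lower bound, take a sorted schedule $\mathbf t$ with $M\ge2$ and repeat it with period $P=\tau+2\log M$.

At any launch, the expected number of tokens in flight from earlier copies is at most $2/M$. By (13) and $\log(1+a+b)\le\log(1+a)+b$, the first $R+1$ copies have ordering entropy at most $(R+1)(H(\mathbf t)+2)$.

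Consider the $M$ schedules of $RM$ consecutive tokens starting at indices $1,\dots,M$. Each satisfies the same bound, since deleting tokens cannot increase (13). Their average is equally spaced with gap $P/M$, and by Theorem 5 it satisfies the bound too. Divide by $R$ and let $R\to\infty$:
$$H(\mathbf t)+2\ge M\,H^*(M/P).$$
Finally, $M/P\to\rho$. ∎

### F. Schedules That Ignore the Payloads

Call a block scheme *blind* if its launch times do not depend on the message. Its headers may still do so.

**Theorem 7 (Threshold for Blind Schedules).** *Assume exponential first passage. If $H^*(\rho)<\log L$, equal spacing and random headers give error probability tending to zero, uniformly in the alphabet. If $H^*(\rho)>\log L$ and the alphabet has at least $M$ letters, the error probability of any sequence of blind schemes tends to one.*

**Proof.** Assign independent uniform header vectors to the messages. Let the receiver try every causal matching. A matching that proposes a false string has the right headers with probability $L^{-M}$. Hence
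$$P(\text{error})\le E\min(1,|\Omega|/L^M).$$

Conversely, fix the key and send a uniformly random ordering of $M$ distinct payloads. Given the record without headers, the message is uniform on $|\Omega|$ possibilities. The headers take at most $L^M$ values, so
$$P(\text{success})\le E\min(1,L^M/|\Omega|).$$

It remains to show that $X=\log|\Omega|$ concentrates, uniformly over schedules. Let $X_i$ be its value when token $i$ and its capture are removed. Then $e^{X_i-X}$ is the posterior probability, given the sorted capture times, of the true arrival rank of token $i$.

That rank has at most $M$ values. Therefore $P(X-X_i>\log M+v)\le e^{-v}$ for $v\ge0$, and Efron–Stein gives
$$\operatorname{Var}X\le M(\log M+2)^2 .$$
Both claims now follow from Chebyshev's inequality and Theorem 6. ∎

## V. Results

Table II gives the critical loads for long blocks with arbitrary payloads and exponential first passage.

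| Chosen as a function of the payloads | $L=1$ | $L=2$ | General $L$ |
|---|---|---|---|
| Nothing (fixed sequence numbers) | 0 | 0 | 0 |
| Headers | 0 | about 1.63 | root of $H^*(\rho)=\log L$ |
| Headers and launch times | 1 | 2 | $L$ |

*Table II. Critical loads. The decimal is a rounded numerical solution.*

To verify the first row, divide the block into groups of $L+1$ consecutive tokens. Each group contains two tokens with the same header. In a positive fraction of the groups their launch times differ by $O(L/\lambda)$. Each such pair is in flight together with probability bounded below, independently of the others. When that happens, its two orders are equally likely.

The random schedule of [1] has ordering entropy $E\log(1+\mathrm{Poisson}(\rho))$ per token. One header bit covers this only up to a load of about 1.26. The best blind schedule raises the load to about 1.63, and payload-dependent timing raises it to 2. Without a header, only payload-dependent timing works.

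Theorem 2 also has a tabletop form, since $20^{52}<52!<21^{52}$. A deck of 52 cards in any order can be cut into 21 consecutive piles, some possibly empty, so that a partner can recover the order after every pile has been shuffled. Twenty piles do not suffice.

## VI. Discussion & Conclusion

### A. Engineering Implications

**Acknowledgments and Throughput.** With instantaneous feedback, a sender could keep at most one token of each header value in flight. This is an $L$-server queue, which is stable exactly when $\rho<L$. Theorem 3 reaches the same load, with the same certainty, without any acknowledgment.

**The Role of Ordering Entropy.** Theorem 7 gives ordering entropy an operational meaning as header size for blind schedules, and Theorem 6 evaluates the minimum introduced in [1]. Once timing may depend on the payloads, ordering entropy is no longer a lower bound on the header. The side information required in [1] still reaches the receiver, but the launch times carry some or all of it.

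**Other First-Passage Laws.** The inverse-square latency is not universal. For delays in $[0,\Delta)$ and $\lambda\Delta=(1-\epsilon)eL$, Theorem 2 can be applied to successive frames of $O(\epsilon^{-1}\log(1/\epsilon))$ slots. We have not determined the best latency in that case. We have proved Theorems 3–7 only for exponential first passage.

**Complexity and Small Alphabets.** Our codebooks are large and our receivers search exhaustively, so efficient constructions remain to be found. The achievability results hold for every countable alphabet, but the converses need large ones. Small payload alphabets may permit higher loads, because exchanging equal payloads does no harm.

### B. Biological Implications

We do not suggest that cells implement these codes. The results do show that information about order need not be visible in the structure of any carrier. In a system with precise timing and little loss, the absence of positional tags on the molecules does not imply that their sequence is unrecoverable.
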